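\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\LA}{\mathrm{LookAhead}}

\title{BatchLookAhead: An Optimal Policy for Two Time-Varying\\
Holding Costs with Separated Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Waiting often becomes more expensive the longer it lasts. In the Time-Varying Holding Cost (TVHC) problem, each job pays at a rate that is non-decreasing in its age, and one server must minimize the time-average total cost. For a two-class M/M/1 queue in which one class has a constant cost, Gurushankar, Li, Harchol-Balter and Scheller-Wolf showed that their LookAhead policy is the best non-decreasing index policy. They asked how far it is from the best policy overall.

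We let the costs of both classes vary, and we optimize over policies that may use the entire history. Under a moment condition, we treat both the preemptive M/M/1 queue and the non-preemptive, non-idling M/G/1 queue. If the class~2 cost grows at most $(\mu_1-\lambda_1)/\mu_2$ times as fast as the class~1 cost, we derive an optimal policy explicitly. It weighs the best \emph{batch} of class~1 jobs against the oldest class~2 job. Without this growth condition, we obtain an optimal policy from a recursion and prove that it switches monotonically in the ages of all jobs.

We also determine the worst-case gap in LookAhead's own setting. At any fixed positive class loads, the worst-case ratio of its cost to the optimum is $(\mu_2/\mu_1)^{\gamma+o(1)}$ as $\mu_2/\mu_1\to\infty$, for an explicit $\gamma\in(0,1)$.
\end{abstract}

\section{Introduction}

A repair crew, a testing laboratory and a compute cluster face the same choice many times a day: which waiting job should go next? The price of waiting is seldom fixed. A neglected fault spreads, and a late test result does more harm with each hour. A good scheduler must anticipate costs that have not yet appeared.

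The \emph{Time-Varying Holding Cost} (TVHC) problem models this choice. A job's \emph{age} is the time since its arrival, and the job pays at a rate that depends on its class and age. With constant rates and exponential sizes, the $c\mu$ rule is optimal~\cite{BVW}. With growing rates, the generalized $c\mu$ rule is optimal in a heavy-traffic limit~\cite{VM}. Exact results are scarce, because jobs keep changing state while they wait.

The closest exact result is due to Gurushankar, Li, Harchol-Balter and Scheller-Wolf~\cite[Theorem~1.1]{GLHS}. They study a preemptive two-class M/M/1 queue with a non-decreasing class~1 cost $c_1(t)$ and a constant class~2 cost $c_2$. Among policies that rank each job by a non-decreasing function of its own age, they show that the best is \emph{LookAhead}, whose indices are
\begin{equation}\label{eq:LA}
\mu_1\E[c_1(t+X)]\quad\text{and}\quad\mu_2c_2,\qquad X\sim\Exp(\mu_1-\lambda_1).
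\end{equation}
Their theorem is limited to index policies, to a constant second cost, and to exponential sizes. This paper relaxes all three restrictions.

\subsection{Our problem}

Jobs of class $i\in\{1,2\}$ arrive in independent Poisson streams of rate $\lambda_i>0$. Their sizes are independent copies of $S_i>0$, with mean $1/\mu_i$, and are unknown to the scheduler. The loads $\rho_i=\lambda_i/\mu_i$ satisfy $\rho_1+\rho_2<1$. A class $i$ job of age $t$ pays at rate $c_i(t)\ge0$, where $c_i$ is non-decreasing. We write $\bar c_i(t)=\int_0^tc_i(s)\,ds$ and consider two service models.

\begin{description}
\item[(P) Preemptive M/M/1.] Sizes are exponential, and the server may preempt or idle. We assume $\E[c_i(\Exp(\mu_i-\lambda_i))]<\infty$, since otherwise every policy has infinite cost.
\item[(N) Non-preemptive M/G/1.] The size distributions are arbitrary. The server may neither preempt nor idle while jobs wait. We assume $\E[\bar c_i(a+\Sigma)]<\infty$ for every $a\ge0$ and every finite sum $\Sigma$ of independent job sizes. For costs of order $t^q$, finite moments of order $q+1$ suffice.
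\end{description}

The system starts empty. A policy $\pi$ may be randomized and may use the whole observed history. Its cost $J(\pi)$ is the limit inferior of $t^{-1}\E[\text{holding cost paid in }[0,t]]$. A policy is \emph{optimal} if it attains $J^*=\inf_\pi J(\pi)$, where the infimum covers all policies allowed in the model.

We list the class~1 ages as $x=(x_1\ge\dots\ge x_{|x|})$, and the class~2 ages likewise as $y$. We write $x\preceq x'$ if $|x|\le|x'|$ and $x_j\le x'_j$ for all $j\le|x|$. The vector $x+s$ has every age increased by $s$.

\subsection{Towards solving our problem}

Postponing the oldest class~1 job also postpones the jobs behind it. LookAhead accounts for those jobs on average, but the scheduler can see how many there are and how old they are. This suggests a different test: is there some \emph{batch} of class~1 jobs that, taken together, deserves to go ahead of the oldest class~2 job?

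Let $S_i^e$ have density $\mu_i\Pb[S_i>t]$. With independent summands, put
\[
f_i(t)=\mu_i\E[c_i(t+Z_i)],\qquad
(Z_1,Z_2)=\begin{cases}(S_1,\ S_1)&\text{in (P)},\\ (S_1+S_2^e,\ S_2+S_1^e)&\text{in (N)}.\end{cases}
\]

\begin{definition}[Batch value]
Start at time $0$ with unserved class~1 jobs of ages $x\ne\emptyset$. Serve class~1 alone in first-come-first-served (FCFS) order, while its arrivals continue. Let $t_j$ be the time at which the $j$th job enters service, and $A_j$ its age at that time. A \emph{batch} consists of the first $N\ge1$ jobs, where $N$ is a bounded stopping rule: after each completion we decide from the history whether to go on, and we must stop if the queue is empty. Define
\[
\Psi(x,b)=\sup_N\ \E\Big[\sum_{j=1}^N\big(f_1(A_j)-f_2(b+t_j)\big)\Big]\in[-\infty,\infty].
\]
\end{definition}

The test is exact when the class~1 cost grows sufficiently faster than the class~2 cost.

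\begin{assumption}[Separated growth]\label{as:growth}
For all $a,b,s\ge0$,
\[
\mu_2\big(c_2(b+s)-c_2(b)\big)\le(\mu_1-\lambda_1)\big(c_1(a+s)-c_1(a)\big).
\]
\end{assumption}

\begin{theorem}[BatchLookAhead]\label{thm:main}
In model (P) or (N), under Assumption~\ref{as:growth}, the following policy is optimal. Never idle while jobs wait, and serve each class in FCFS order. When both classes are present, serve class~1 if and only if
\[
\Psi(x,y_1)>0.
\]
The rule is applied at every instant in (P), and whenever the server is free in (N).
\end{theorem}

If $c_2$ is constant, Assumption~\ref{as:growth} holds for every $c_1$, so the theorem covers the setting of~\cite{GLHS}. It also covers pairs of unbounded costs. One example is $c_i(t)=u_i+w_it$, that is, quadratic delay costs, with $\mu_2w_2\le(\mu_1-\lambda_1)w_1$. Whenever $c_2(t)=u_2+w_2t$, the rule compares one index per class: serve class~1 if and only if
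\begin{equation}\label{eq:G}
G(x):=\sup_N\frac{\E\big[\sum_{j\le N}(f_1(A_j)-\mu_2w_2t_j)\big]}{\E[N]}\ >\ f_2(y_1).
\end{equation}

Without the assumption, we still obtain the structure of an optimal policy.

\begin{theorem}[Arbitrary non-decreasing costs]\label{thm:general}
In model (P) or (N), let $\Delta=\limsup_k\Delta_{k,k}$, where $\Delta_{k,l}$ is given by recursion~\eqref{eq:rec} below. It is optimal never to idle while jobs wait, to serve each class in FCFS order, and, when both classes are present, to serve class~1 if and only if $\Delta(x,y)>0$. If this policy serves class~1 in state $(x,y)$, it also does so in every state $(x',y')$ with $x'\succeq x$ and $y'\preceq y$.
\end{theorem}

Our last result concerns the gap between LookAhead and the optimum, which is left open in~\cite{GLHS}.

\begin{theorem}[Worst-case gap]\label{thm:gap}
Fix $\rho_1,\rho_2>0$ with $\rho_1+\rho_2<1$. In model (P) with $\mu_2/\mu_1=r$, let $\Gamma(r)$ be the supremum of $J(\LA)/J^*$ over all admissible $c_1$ and all constants $c_2>0$. Then, as $r\to\infty$,
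\[
\Gamma(r)=r^{\gamma+o(1)},\qquad
\gamma=1-\frac{(1-\rho_1-\rho_2)\ln(1/\rho_1)}{(1-\rho_1)\ln\big((1-\rho_2)/\rho_1\big)}\in(0,1).
\]
\end{theorem}

For instance, $\rho_1=0.1$ and $\rho_2=0.8$ give $\gamma\approx0.63$. In summary, we contribute:
\begin{enumerate}[(i)]
\item an explicit optimal policy for two costs with separated growth, which allows general job sizes when service is non-preemptive and non-idling;
\item a monotone optimal policy, in recursive form, for any two non-decreasing costs in the same models;
\item the exact exponent of LookAhead's worst-case loss, which shows that the loss is unbounded at every pair of positive loads.
\end{enumerate}

\section{Related Work}

Earlier work relevant to us falls into three groups: approximate rules for convex costs (Section~\ref{sec:approx}), exact results within restricted policy classes (Section~\ref{sec:restricted}), and the techniques on which we build (Section~\ref{sec:tech}).

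\subsection{Asymptotic and heuristic scheduling}\label{sec:approx}

Haji and Newell~\cite{HN} studied priority rules for nonlinear delay costs, and Van Mieghem~\cite{VM} proved the generalized $c\mu$ rule asymptotically optimal in heavy traffic. Li et al.~\cite{LGHS} derived the index~\eqref{eq:LA} as a Whittle heuristic for any number of classes. Their bandit model keeps only the oldest age in each class. A separate literature makes the cost a convex function of queue length~\cite{AGNO,Bispo}. There the ages of jobs play no role.

\subsection{Optimality within a restricted class of policies}\label{sec:restricted}

Ouyang, Argon and Ziya~\cite{OAZ} compare fixed priority orders and FCFS under nonlinear waiting costs. Gurushankar et al.~\cite{GLHS} optimize over non-decreasing index policies, using the bandit model of~\cite{LGHS}. Neither policy class can react to the number or ages of the younger jobs. We use the response-time analysis of~\cite{GLHS} in Section~\ref{sec:gap}. Theorems~\ref{thm:main} and~\ref{thm:general} do not depend on it.

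\subsection{Interchange arguments and batch indices}\label{sec:tech}

Exchanging two adjacent services is the classical route to the $c\mu$ rule~\cite{BVW}. Proving a switching structure by induction on a dynamic program is also standard~\cite{Hajek}. The ratio in~\eqref{eq:G} has the form of a Gittins index~\cite{Gittins}, and ranking a chain of jobs by its best initial segment is familiar from scheduling with precedence constraints~\cite{Sidney,GG}. Those index theorems assume that a waiting job does not change, so they do not apply here. Our replacement is Lemma~\ref{lem:persist}, which shows that class~1 cannot lose priority by waiting.

\section{An Optimal Policy for Arbitrary Non-decreasing Costs}\label{sec:general}

This section proves Theorem~\ref{thm:general}. Section~\ref{sec:steps} puts both service models into one discrete form. Section~\ref{sec:bellman} reduces the average-cost problem to finite problems, and Section~\ref{sec:interchange} derives a recursion for their optimal actions.

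\subsection{Translating to a sequence of steps}\label{sec:steps}

In (P), we generate completions with a Poisson clock of rate $\Lambda=\mu_1+\mu_2$. At each tick, a class $i$ job in service leaves if a coin with success probability $\mu_i/\Lambda$ succeeds. Only the choice of job at each tick matters. We allow policies to observe the clock, although the policies we construct do not use it.

The FCFS part of the next lemma appears for (P) in~\cite[Lemma~3.1]{LGHS}.

\begin{lemma}
For every policy there is one of no greater cost that never idles while jobs wait and serves each class in FCFS order.
\end{lemma}
\begin{proof}
Simulate the given policy $\pi$ on the same arrivals. In (N), sizes are unknown and identically distributed within a class, so we may assign the $j$th class $i$ size to the $j$th class $i$ service. Whenever $\pi$ starts a class $i$ job, start the oldest one instead.

In (P), serve the oldest job of the class that $\pi$ serves, using the same coin. If that class is absent, or if $\pi$ idles, serve the oldest job of any class present.

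In both models the new policy always holds no more class $i$ jobs than $\pi$, and those it holds are the most recent arrivals. Its cost rate is therefore never larger.
\end{proof}

From now on we consider only such policies. The \emph{decision epochs} are the ticks in (P), and the times at which a service starts or ends in (N). A \emph{class $i$ step} leads from one epoch to the next. It deletes the oldest class $i$ job with probability $p_i$, and lets an independent time $L_i$ pass, during which jobs age and arrive. We write $\cP_i$ for its expectation operator.

We charge each job its entire cumulative cost in the step that deletes it. A step on a job of age $a$ then has expected cost $g_i(a)$. The table gives these quantities and defines $\phi_i$.
\[
\begin{array}{c|cccc}
 &p_i&L_i&g_i(a)&\phi_i(a)\\\hline
\text{(P)}&\mu_i/\Lambda&\Exp(\Lambda)&p_i\bar c_i(a)&\mu_i\E[c_i(a+L_i)]\\
\text{(N)}&1&S_i&\E[\bar c_i(a+S_i)]&f_i(a)
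\end{array}
\]
In both rows $\mu_i=p_i/\E[L_i]$. We view $g_1$ and $g_2$ as functions of the state through $x_1$ and $y_1$.

Suppose both classes are present. One step of each class, in either order, acts on the same two jobs and lets time $L_1+L_2$ pass. Hence, at such states,
\begin{equation}\label{eq:commute}
\cP_1\cP_2=\cP_2\cP_1.
\end{equation}
Moreover, the identity $\E[\bar c_i(a+L)-\bar c_i(a)]=\int_0^\infty c_i(a+s)\Pb[L>s]\,ds$ gives
\begin{equation}\label{eq:delta}
(\cP_2g_1-g_1)-(\cP_1g_2-g_2)=\E[L_1]\E[L_2]\,\delta(x_1,y_1),\qquad\delta(a,b):=\phi_1(a)-\phi_2(b).
\end{equation}

\subsection{A Bellman criterion}\label{sec:bellman}

Time splits into \emph{cycles}. A cycle waits for the first epoch at which a job is present, and then runs steps until an epoch finds the system empty. Give each class its own sequence of sizes, or of coins, used in order. By work conservation, the cycle boundaries do not depend on the policy. The cycle lengths are independent copies of a variable $C$ with $\E[C]<\infty$. The state $\xi$ at the first step of a cycle has a fixed law and is independent of earlier cycles.

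\begin{definition}[Budgeted problem]
Allow at most $k$ class~1 steps and at most $l$ class~2 steps. A class is \emph{available} if it has a job present and some budget left. We must serve an available class until none is available, and then we stop. Let $V_{k,l}(x,y)$ be the least expected total cost of the steps taken.
\end{definition}

This is a finite-horizon dynamic program. By the moment conditions, every policy has finite expected cost in it. In (P), note that those conditions imply $c_i(t)=O(e^{(\mu_i-\lambda_i)t})$.

\begin{lemma}\label{lem:bellman}
The values $V_{k,l}$ are non-decreasing in $k$ and $l$. Their limit $V\in[0,\infty]$ satisfies $V=\min_i(g_i+\cP_iV)$ at nonempty states, where $i$ ranges over the classes present. A stationary policy that attains this minimum is optimal.
\end{lemma}
\begin{proof}
Take a policy $\pi$ with budgets at least $(k,l)$, or with no budgets. Define its \emph{truncation} by following $\pi$ until one of the budgets $(k,l)$ is used up, and then serving the other class for as long as it is available. Use the same arrivals, clock, sizes and coins.

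By induction over these final steps, $\pi$ also makes each of them, on the same job and no earlier. Indeed, when $\pi$ finishes the preceding step of that class, the job concerned has already arrived, so $\pi$ cannot stop without serving it. Since $\bar c_i$ is non-negative and non-decreasing, truncation never raises the realized cost. Thus $V_{k,l}$ is non-decreasing. Monotone convergence in the finite-horizon equations gives the equation for $V$.

Now let $Y$ be the cost of one cycle under any policy, and let $Y_k\le Y$ be the cost of its truncation to $(k,k)$. Then
\[
Y_k\le\bar Y:=k\big(\bar c_1(a_0+\Sigma)+\bar c_2(a_0+\Sigma)\big).
\]
Here $a_0$ is the largest age in $\xi$, which is $0$ in (N) and $\Exp(\Lambda)$ in (P). The variable $\Sigma$ is the sum of the next $k$ sizes of each class in (N), or of the next $2k$ clock gaps in (P). So $\bar Y$ has finite mean, and its law depends on neither the policy nor the past. For every $K>0$,
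\[
\E[\min(Y,K)\mid\text{earlier cycles}]\ge\E[V_{k,k}(\xi)]-\E[(\bar Y-K)^+].
\]
Sum over the cycles begun by time $t$, and subtract $K$ for the unfinished one. The elementary renewal theorem shows that $J(\pi)\E[C]$ is at least the right side above. Letting $K\to\infty$ and then $k\to\infty$ gives $J(\pi)\ge\E[V(\xi)]/\E[C]$.

Conversely, iterate the equation for $V$ along a minimizing stationary policy. Since $V\ge0$, that policy's expected cycle cost is at most $\E[V(\xi)]$. By the renewal reward theorem, it attains the lower bound.
\end{proof}

\subsection{The interchange recursion}\label{sec:interchange}

When both classes are available, define the advantage of serving class~1 by
\[
\Delta_{k,l}=\frac{(g_2+\cP_2V_{k,l-1})-(g_1+\cP_1V_{k-1,l})}{\E[L_1]\E[L_2]}.
\]
Set $\Delta_{k,l}=0$ if either class is unavailable. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

\begin{lemma}\label{lem:rec}
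For $k,l\ge1$ and $x,y\ne\emptyset$,
\begin{equation}\label{eq:rec}
\Delta_{k,l}=\delta(x_1,y_1)+\cP_1\Delta_{k-1,l}^+-\cP_2\Delta_{k,l-1}^-.
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma=\E[L_1]\E[L_2]$. After a class~2 step, class~1 is still available. At every resulting state,
\[
V_{k,l-1}=g_1+\cP_1V_{k-1,l-1}-\sigma\Delta_{k,l-1}^-.
\]
This includes the states where class~2 is unavailable, because class~1 must then be served. Symmetrically, after a class~1 step,
\[
V_{k-1,l}=g_2+\cP_2V_{k-1,l-1}-\sigma\Delta_{k-1,l}^+.
\]
Substitute both into the definition of $\Delta_{k,l}$. The terms in $V_{k-1,l-1}$ are finite and cancel by~\eqref{eq:commute}. Now apply~\eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The two terms in the numerator of $\Delta_{k,k}$ increase to $g_2+\cP_2V$ and $g_1+\cP_1V$. If at least one limit is finite, the sign of $\Delta$ selects a minimizer. If both are infinite, either action is a minimizer. Lemma~\ref{lem:bellman} gives optimality.

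For monotonicity, we show by induction on $k+l$ that
\[
\Delta_{k,l}(x,y)\le\Delta_{k,l}(x',y')\qquad\text{if }\emptyset\ne x\preceq x'\text{ and }\emptyset\ne y'\preceq y.
\]
This is trivial if $k=0$ or $l=0$. Otherwise, compare the three terms of~\eqref{eq:rec}. The first is ordered because each $\phi_i$ is non-decreasing. For the others, use the same coin, duration and arrivals from both states. Such a step preserves both order relations.

After a class~1 step, the values of $\Delta_{k-1,l}^+$ are ordered by induction, unless the smaller class~1 queue has emptied. In that case its value is $0$, so the order still holds. After a class~2 step, the values of $-\Delta_{k,l-1}^-$ are ordered in the same way.
\end{proof}

\section{An Explicit Policy Under Assumption~\ref{as:growth}}\label{sec:explicit}

We now prove Theorem~\ref{thm:main} by showing that the last term of~\eqref{eq:rec} never affects the decision. Section~\ref{sec:persist} studies the recursion without that term, and Section~\ref{sec:solve} completes the proof. Section~\ref{sec:intuition} interprets the result. Assumption~\ref{as:growth} is in force throughout.

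\subsection{Class 1 cannot lose priority by waiting}\label{sec:persist}

Set $D_k(x,b)=0$ if $k=0$ or $x=\emptyset$. Otherwise let
\[
D_k(x,b)=\delta(x_1,b)+\cP_1D_{k-1}^+(x,b),
\]
where $b$ increases by the length of the step. This is the recursion of a finite optimal stopping problem. Let $x^{(n)}$ be the class~1 vector after $n$ class~1 steps, and $s_n$ the elapsed time. For $k\ge1$ and $x\ne\emptyset$,
\begin{equation}\label{eq:stop}
D_k(x,b)=\max_{1\le M\le k}\E\Big[\sum_{n=0}^{M-1}\delta\big(x_1^{(n)},b+s_n\big)\Big].
\end{equation}
The maximum is over stopping times that stop no later than the first $n$ with $x^{(n)}=\emptyset$. Hence $D_k$ increases, for $k\ge1$, to a limit $D$. On nonempty vectors, $D=\delta+\cP_1D^+$.

\begin{lemma}[Persistence]\label{lem:persist}
If $x\ne\emptyset$, $s\ge0$, $x'\succeq x+s$ and $0\le b'\le b+s$, then $D_k(x',b')\ge D_k(x,b)$.
\end{lemma}
\begin{proof}
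The induction used for Theorem~\ref{thm:general} shows that $D_k$ is non-decreasing in nonempty $x$ and non-increasing in $b$. It remains to treat $(x',b')=(x+s,b+s)$.

Take an optimal $M$ for $(x,b)$, and use it from $(x+s,b+s)$ with the same coins, durations and future arrivals. Let $M'$ of its $M$ steps be spent on jobs that arrive after time $0$. The number of such jobs completed is at most the number that arrive. Wald's identity therefore gives $p_1\E[M']\le\lambda_1\E[L_1]\E[M]$, that is,
\[
\E[M']\le\rho_1\E[M].
\]
Put $\omega=\inf_a(\phi_1(a+s)-\phi_1(a))\ge0$. The shift raises $\phi_1$ by at least $\omega$ in each of the $M-M'$ steps on the initial jobs, and leaves it unchanged in the other steps. By Assumption~\ref{as:growth}, it raises $\phi_2$ by at most $(1-\rho_1)\omega$ in each step. So the expectation in~\eqref{eq:stop} changes by at least
\[
\omega\E[M-M']-(1-\rho_1)\omega\E[M]\ge0.\qedhere
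\]
\end{proof}

\subsection{Solving the recursion}\label{sec:solve}

\begin{proposition}\label{prop:solve}
If $l\ge1$ and $y\ne\emptyset$, then $\Delta_{k,l}^+(x,y)=D_k^+(x,y_1)$.
\end{proposition}
\begin{proof}
We use induction on $k+l$. Both sides vanish if $k=0$ or $x=\emptyset$. Otherwise, \eqref{eq:rec} and the induction hypothesis give
\[
\Delta_{k,l}(x,y)=D_k(x,y_1)-\cP_2\Delta_{k,l-1}^-(x,y).
\]
If $D_k(x,y_1)\le0$, both positive parts vanish.

Suppose $D_k(x,y_1)>0$. A class~2 step of length $s$ leads to a state $(x',y')$ with $x'\succeq x+s$. If class~2 is then unavailable, $\Delta_{k,l-1}(x',y')=0$. If it is available, then $y_1'\le y_1+s$. Lemma~\ref{lem:persist} gives $D_k(x',y_1')>0$, and so $\Delta_{k,l-1}(x',y')>0$ by induction. In both cases the negative part is zero. Hence $\Delta_{k,l}(x,y)=D_k(x,y_1)$.
\end{proof}

In (P), it remains to pass from clock ticks to whole jobs. We need one fact about an M/M/1 busy period of load $\rho_1$ that starts with $n$ jobs. Let $\nu_k$ be the expected number of its jobs whose first position in line is $k$, counting the initial jobs. This is also the expected number of jumps from $k$ to $k-1$. Upward jumps from $k$ occur at $\rho_1$ times the rate of downward ones. Thus $\nu_1=1$ and $\nu_{k+1}=\rho_1\nu_k+\mathbf 1\{k<n\}$, which gives
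\begin{equation}\label{eq:positions}
\nu_k=\sum_{i=1}^{\min(n,k)}\rho_1^{\,k-i}.
\end{equation}

\begin{lemma}\label{lem:sign}
For $x\ne\emptyset$, we have $D(x,b)>0$ if and only if $\Psi(x,b)>0$.
\end{lemma}
\begin{proof}
In (N), a step is a whole job, so $D=\Psi$ by~\eqref{eq:stop}.

In (P), deleting the oldest job at the end of a step gives the same transition as deleting it at the start. We may therefore regard $x^{(n)}$ as the class~1 M/M/1 queue just after the $n$th tick. Let its $j$th job leave at time $d_j$ with response time $T_j$. For a rule that stops at the $N$th departure, after $M$ ticks,
\begin{equation}\label{eq:ticks}
\begin{aligned}
p_1\E\sum_{n<M}\phi_1(x_1^{(n)})&=\E\sum_{j\le N}\mu_1c_1(T_j)=\E\sum_{j\le N}f_1(A_j),\\
p_1\E\sum_{n<M}\phi_2(b+s_n)&=\E\sum_{j\le N}\mu_2c_2(b+d_j)=\E\sum_{j\le N}f_2(b+t_j).
\end{aligned}
\end{equation}
In each line, the first equality conditions on the start of a step, and the second on the start of a service.

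The first line is finite even when the rule runs to the end of the busy period. Each initial job contributes a finite amount. A later arrival in position $k$ has an Erlang response time with $k$ stages, and $\nu_k=O(\rho_1^k)$. So the later arrivals contribute at most a constant times $\E[c_1(\Exp(\mu_1-\lambda_1))]$.

Suppose $\Psi(x,b)>0$, and choose a batch of positive value. By~\eqref{eq:ticks}, the rule $\min(M,k)$ has positive value in~\eqref{eq:stop} for large $k$. Thus $D(x,b)>0$.

Conversely, suppose $D(x,b)>0$. Let $M$ be the first $n$ with $D(x^{(n)},b+s_n)\le0$. By Lemma~\ref{lem:persist}, this happens at a departure, say the $N$th. Iterating $D=\delta+\cP_1D^+$ gives
\[
D(x,b)=\E\sum_{n<\min(M,k)}\delta(x_1^{(n)},b+s_n)+\E\big[D(x^{(k)},b+s_k);\,M>k\big].
\]
The last term is non-negative and at most the expected sum of $\phi_1$ over the steps $n\ge k$ of the busy period. It tends to zero by the finiteness just shown. So both lines of~\eqref{eq:ticks} are finite for this rule, and their difference is $p_1D(x,b)>0$. The batch $\min(N,k)$ then has positive value for large $k$.
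\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:solve}, $\Delta(x,y)>0$ exactly when $D(x,y_1)>0$. By Lemma~\ref{lem:sign}, this holds exactly when $\Psi(x,y_1)>0$. So BatchLookAhead is the optimal policy of Theorem~\ref{thm:general}.
\end{proof}

\subsection{An interpretation of the batch index}\label{sec:intuition}

In (P) with constant $c_2$, the index~\eqref{eq:G} becomes
\begin{equation}\label{eq:Gconst}
G(x)=\mu_1\sup_N\frac{\E[\sum_{j\le N}c_1(T_j)]}{\E[N]}.
\end{equation}
Suppose we saw only the oldest age $x_1$, treated the younger jobs as Poisson points, and ended the batch when the oldest age fell below $x_1$. The batch would be an M/M/1 busy period with all ages shifted by $x_1$. Its ratio would be the LookAhead index~\eqref{eq:LA}. BatchLookAhead replaces this average batch by the best batch for the queue actually present.

The optimal rule uses neither $\lambda_2$ nor the class~2 jobs behind the oldest. In (N), the term $S_2^e$ in $Z_1$ accounts for the fact that a class~2 service, once begun, cannot be interrupted.

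\section{Comparison with LookAhead}\label{sec:gap}

This section proves Theorem~\ref{thm:gap}. Section~\ref{sec:ref} relates the relevant costs to a strict priority queue. Section~\ref{sec:lower} constructs a bad instance for LookAhead, and Section~\ref{sec:upper} shows that no instance has a larger exponent.

Scale time and cost so that $\mu_1=1$, $\mu_2=r\ge1$ and $\mu_2c_2=1$. Write $c=c_1$ and
\[
\lambda=\rho_1,\quad\theta=1-\lambda,\quad m=1-\rho_2,\quad\eta=m-\lambda,\quad\tau=\frac{\ln(1/\lambda)}{\theta},\quad H(t)=\E[c(t+X)],
\]
where $X\sim\Exp(\theta)$. Then $\gamma=1-\eta\tau/\ln(m/\lambda)$. Since $\lambda<m<1$, strict concavity of the logarithm gives
\begin{equation}\label{eq:concave}
0<\eta\tau<\ln(m/\lambda),
\end{equation}
so $\gamma\in(0,1)$. Let $\Sigma_k$ be a sum of $k$ independent $\Exp(1)$ variables, independent of $X$.

By memorylessness, the mean cost rate of class~2 equals its mean work in the system. This is at least $\varepsilon:=\rho_2/(mr)$, its value when class~2 is alone. In particular, $J^*\ge\varepsilon$.

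\subsection{The strict priority queue}\label{sec:ref}

Let Prio be the policy that gives class~2 preemptive priority. In its steady state, let $T$ be the class~1 response time and $Q_2$ the number of class~2 jobs. Let $Q^a$ be the number of class~1 jobs of age at least $a$, and put $Q=Q^0$.

\begin{lemma}\label{lem:prio}
\begin{enumerate}[(a)]
\item For $k\ge1$ and $a\ge0$, we have $\Pb[Q^a\ge k]\ge(\lambda/m)^ke^{-\eta a}$.
\item For fixed $z\in(1,m/\lambda)$, the quantity $\E[z^Q]=\E[e^{\lambda(z-1)T}]$ stays bounded as $r\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Build the system from independent Poisson processes of arrivals and potential completions for each class. A potential class~1 completion can be used only when $Q_2=0$. Both $Q^a$ and $Q_2$ are non-decreasing in the arrivals and non-increasing in the potential completions. The Harris--FKG inequality~\cite[Theorem~20.4]{LP} states that two bounded functions of a Poisson process are non-negatively correlated if both are increasing on a given set and decreasing on its complement. With $q_k(a)=\Pb[Q^a\ge k]$, it gives
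\[
\Pb[Q^a\ge k,\ Q_2=0]\le m\,q_k(a).
\]

The value of $Q^a$ at time $t$ depends on class~1 arrivals only up to time $t-a$. While it is positive, FCFS ensures that every job reaching age $a$ is still present, so it jumps up at rate $\lambda$. Balancing upward and downward jumps gives
\[
\lambda q_k(a)=\Pb[Q^a\ge k+1,\ Q_2=0]\qquad(k\ge1).
\]
The same holds for $k=0$ when $a=0$. Hence $q_{k+1}(a)\ge(\lambda/m)q_k(a)$ for $k\ge1$, and $q_1(0)\ge\lambda/m$.

Finally, $q_1(a)$ is the probability that some class~1 job present at time $0$ remains at time $a$. Therefore
\[
-q_1'(a)=\Pb[Q^a=1,\ Q_2=0]\le m\,q_1(a)-\lambda q_1(a)=\eta\,q_1(a).
\]
Together these bounds prove (a).

(b) A departing class~1 job leaves behind the class~1 arrivals during its stay, and these do not affect $T$. Departures see the stationary law of $Q$, which gives the identity. Let $W$ be the stationary total work and $s=1-1/z$. Given $Q$, the class~1 work is distributed as $\Sigma_Q$. For large $r$, the Pollaczek--Khinchine formula gives
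\[
\E[z^Q]\le\E[e^{sW}]=\frac{\eta}{1-\lambda z-\rho_2r/(r-s)}\longrightarrow\frac{\eta}{m-\lambda z}.\qedhere
\]
\end{proof}

Let $\cU$ be a set of nonempty age vectors that is closed upward under $\preceq$. Call a class~1 job \emph{urgent} when the ages of that job and all later class~1 arrivals form a vector in $\cU$. Call every class~2 job urgent. Let $\pi_\cU$ serve urgent class~1 jobs first, then class~2, and then the other class~1 jobs. The next lemma extends the comparison made for age thresholds in~\cite[Lemma~3.3]{GLHS}.

\begin{lemma}\label{lem:urgent}
On every sample path, Prio minimizes the remaining urgent work at all times. The policy $\pi_\cU$ has the same urgent work and the same non-urgent jobs as Prio.
\end{lemma}
\begin{proof}
Urgency depends only on the arrivals, and it is permanent. At any time $t$, the urgent class~1 jobs form an initial segment of the arrival order. Throughout $[0,t]$, Prio gives this segment and class~2 priority over all other jobs. It therefore minimizes their remaining work at time $t$.

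Both Prio and $\pi_\cU$ serve urgent work whenever there is any, and otherwise serve the oldest class~1 job. So the urgent work and the remaining sizes of the non-urgent jobs evolve identically under the two policies.
\end{proof}

LookAhead is $\pi_\cU$ for $\cU=\{x:x_1\ge\alpha\}$, where $\alpha=\inf\{t:H(t)\ge1\}\in[0,\infty]$. Under this policy, a class~1 job that reaches age $\alpha$ stays for a further $\Exp(\theta)$ time~\cite[Lemmas~3.2 and~3.3]{GLHS}.

Suppose $H(0)<1$. If $\alpha$ is finite, then $H(\alpha)=1$ by continuity, so urgent class~1 jobs pay at average rate $1$. The urgent jobs together thus cost exactly their mean work, and this is also true if $\alpha=\infty$. Lemma~\ref{lem:urgent} and Little's law give
\begin{equation}\label{eq:LAcost}
J(\LA)=\varepsilon+\lambda\int_0^\alpha c(t)\Pb[T>t]\,dt+\lambda\int_\alpha^\infty\Pb[T>t]\,dt.
\end{equation}

\subsection{A lower bound on the gap}\label{sec:lower}

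The bad instance has a distant deadline with a large penalty. A long queue warns of such a deadline better than an old job does.

\begin{proposition}\label{prop:lower}
$\Gamma(r)\ge r^{\gamma-o(1)}$.
\end{proposition}
\begin{proof}
Fix $n\ge1$. For $d>n\tau$, let $c(t)=e^{\theta(d-n\tau)}\mathbf 1\{t\ge d\}$. Then $H(t)=e^{\theta(t-n\tau)}$ for $t\le d$, so $\alpha=n\tau$. The last term of~\eqref{eq:LAcost} equals $\E[Q^\alpha]$. By Lemma~\ref{lem:prio}(a),
\begin{equation}\label{eq:LAlow}
J(\LA)\ge(\lambda/m)e^{-\eta\tau n}.
\end{equation}

We compare with $\pi_\cU$ for $\cU=\{x:|x|>n\text{ or }x_1\ge\beta\}$, where $\beta>0$ is fixed. Let $Q'$ be its stationary number of class~1 jobs. Class~1 is served whenever $Q'>n$, so $\Pb[Q'=i+1]=\lambda\Pb[Q'=i]$ for $i\ge n$.

Consider a class~1 arrival, which finds $Q'$ class~1 jobs. Split the work of these $Q'+1$ jobs into the work $Y$ of the oldest $(Q'+1-n)^+$ and the work $Y'$ of the rest. Class~1 is served throughout the first $Y$ time units, and again from the moment the arrival reaches age $\beta$. So its response time is at most $\max(Y,\beta)+Y'$.

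If $Q'<n$, then $Y=0$ and $Y'$ is stochastically at most $\Sigma_n$. Given $Q'\ge n$, the pair $(Y,Y')$ is distributed as $(X,\Sigma_n)$. The mean class~1 cost rate is therefore at most
\[
\lambda e^{\theta(d-n\tau)}\Big(\Pb[Q'\ge n]\,\E[(X+\Sigma_n-d)^+]+\E[(\beta+\Sigma_n-d)^+]\Big).
\]
The contribution of the second term vanishes as $d\to\infty$, because $\theta<1$. For the first, use $\E[(X+u)^+]\le e^{\theta u}/\theta$ for all real $u$, and $\E[e^{\theta\Sigma_n}]=\lambda^{-n}=e^{\theta n\tau}$. Its contribution is at most
\[
\Pb[Q'\ge n]\,\lambda/\theta=\E[(Q'-n)^+].
\]

At least $(Q'-n)^+$ class~1 jobs are urgent. So in the limit, the total cost of $\pi_\cU$ is at most its mean urgent work. By Lemma~\ref{lem:urgent},
\[
\limsup_{d\to\infty}J^*\le\varepsilon+\E[(Q-n)^+]+\E[Q^\beta].
\]
The last term vanishes as $\beta\to\infty$. Fix $z\in(1,m/\lambda)$ and take $n=\lceil\ln r/\ln z\rceil$. Since $(Q-n)^+\le z^{Q-n}/(z-1)$, Lemma~\ref{lem:prio}(b) shows that the other two terms are $O(1/r)$. With~\eqref{eq:LAlow}, this gives $\Gamma(r)=\Omega(r^{1-\eta\tau/\ln z})$. Let $z\uparrow m/\lambda$.
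\end{proof}

\subsection{A matching upper bound}\label{sec:upper}

We first bound $J^*$ from below in terms of the batch index~\eqref{eq:Gconst}. We then compare that index with $H$.

\begin{lemma}\label{lem:Jlow}
Let $c$ be bounded and $0<v\le1$. Then $J^*\ge\frac v2\,\Pb[x\ne\emptyset,\ G(x)>v]$, where $x$ is the stationary class~1 vector under Prio.
\end{lemma}
\begin{proof}
Form $D$ as in Section~\ref{sec:persist}, with $\phi_2\equiv v$. It depends only on $x$. By Lemmas~\ref{lem:persist} and~\ref{lem:sign}, the set $\cU=\{D>0\}=\{x\ne\emptyset:G(x)>v\}$ is closed upward. For $x\ne\emptyset$,
\begin{equation}\label{eq:cap}
\phi_1(x_1)-v\mathbf 1\{x\in\cU\}\ge D^+(x)-\cP_1D^+(x).
\end{equation}
This is an equality on $\cU$. Outside $\cU$, the left side is non-negative and the right side is non-positive.

Write $x_{[j]}=(x_j,x_{j+1},\dots)$ and $\Phi(x)=\sum_jD^+(x_{[j]})$. Run the optimal policy in steady state. Let $x$, $\tilde x$ and $x'$ now be its class~1 vectors just after a tick, just before the next tick, and just after that tick. Then
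\begin{align*}
\E\sum_{j\le|x|}\cP_1D^+(x_{[j]})
&=\E\sum_{j\le|x|}\big((1-p_1)D^+(\tilde x_{[j]})+p_1D^+(\tilde x_{[j+1]})\big)\\
&\le\E\big[\Phi(\tilde x)-p_1D^+(\tilde x)\big]\le\E[\Phi(x')]=\E[\Phi(x)].
\end{align*}
The first inequality extends the sum to $j\le|\tilde x|$. The second holds because a tick deletes the oldest class~1 job with probability at most $p_1$. All terms are finite: boundedness of $c$ gives $\Phi(x)=O(|x|^2)$, and the queue length has all moments.

Apply~\eqref{eq:cap} to every $x_{[j]}$, sum, and take expectations. This gives
\[
\E\sum_j\phi_1(x_j)\ge v\,\E[\text{number of urgent jobs in }x].
\]
Ticks see time averages. The left side is at most $\E\sum_jc(\tilde x_j)$, which is the mean class~1 cost rate. A tick leaves class~1 unchanged with probability at least $1-p_1\ge\frac12$. So the right side is at least $v/2$ times the mean urgent class~1 work.

Adding the class~2 cost shows that $J^*$ is at least $v/2$ times the mean urgent work. By Lemma~\ref{lem:urgent}, that work is at least its value under Prio. This in turn is at least the probability that Prio holds an urgent class~1 job.
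\end{proof}

\begin{lemma}\label{lem:JH}
For every admissible $c$ and every $n\ge1$,
\[
J^*\ge\frac{\lambda}{4n^2}\,\min(H(n\tau),1)\,(\lambda/m)^n.
\]
\end{lemma}
\begin{proof}
By truncating $c$ and using monotone convergence, we may assume that $c$ is bounded. We may also assume $H(n\tau)>0$.

Represent $X$ as the $K$th point of a unit-rate Poisson process $\Pi$, where $K$ is independent of $\Pi$ and $\Pb[K=k]=\theta\lambda^{k-1}$. Let $\kappa(a)=(K-\Pi(a))^+$ and $a_k=(n-k)\tau$. For $1\le k<n$,
\[
\Pb[\kappa(a_k)=k]=\theta\lambda^{k-1}e^{-\theta a_k}=\theta\lambda^{n-1}.
\]
Given this event, $X$ is distributed as $a_k+\Sigma_k$. The event $K\ge n$ has probability $\lambda^{n-1}$, and given it, the conditional law of $X$ is that of $\Sigma_{n-1}+X$.

These events cover $\{X>n\tau\}$. Indeed, if $X>n\tau$ and $K<n$, then $k\mapsto\kappa(a_k)$ is a non-decreasing map of $\{1,\dots,n-1\}$ into itself, so it has a fixed point. Since $\E[c(X);X>n\tau]=\lambda^nH(n\tau)$, we obtain
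\[
\lambda H(n\tau)\le\sum_{k=1}^{n-1}\E[c(a_k+\Sigma_k)]+\E[c(\Sigma_{n-1}+X)].
\]
One of these $n$ terms is at least $\lambda H(n\tau)/n$.

For $1\le k\le n$, let $x^k$ consist of $k$ jobs of age $a_k$. For $k<n$, the batch $N=k$ gives
\[
G(x^k)\ge\E[c(a_k+\Sigma_k)]/n.
\]
For $k=n$, use the whole busy period, as a limit of bounded batches. It contains $n/\theta$ jobs on average, and $\nu_{n-1+i}\ge\lambda^{i-1}$ by~\eqref{eq:positions}. Hence
\[
G(x^n)\ge\frac{\theta}{n}\sum_{i\ge1}\lambda^{i-1}\E[c(\Sigma_{n-1+i})]=\E[c(\Sigma_{n-1}+X)]/n.
\]

So for some $k\le n$, we have $G(x^k)>v:=\lambda\min(H(n\tau),1)/(2n^2)$. The set $\{G>v\}$ is closed upward, so $G>v$ whenever $Q^{a_k}\ge k$. By Lemma~\ref{lem:prio}(a) and~\eqref{eq:concave}, this event has probability at least
\[
(\lambda/m)^ke^{-\eta\tau(n-k)}\ge(\lambda/m)^n.
\]
Now apply Lemma~\ref{lem:Jlow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
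By Proposition~\ref{prop:lower}, only the upper bound remains.

If $H(0)\ge1$, LookAhead gives class~1 strict priority. Its class~1 cost is then the least possible, namely $\lambda H(0)/\theta\ge\lambda$. Its class~2 cost is at most the mean total work, $(\lambda+\rho_2/r)/\eta\le1/\eta$. The ratio is thus at most $1+1/(\lambda\eta)$.

Now suppose $H(0)<1$. Fix $z\in(1,m/\lambda)$ and put $\zeta=\lambda(z-1)<\eta$. Below, $r$ is large, and implied constants depend only on $\rho_1$, $\rho_2$ and $z$. We have $c\le H<1$ before $\alpha$, and $H\ge1$ afterwards. So~\eqref{eq:LAcost} and Lemma~\ref{lem:prio}(b) give
\[
J(\LA)\le\varepsilon+O(1)\sum_{n\ge1}\min(H(n\tau),1)\,e^{-\zeta\tau n}.
\]

Let $n_0=\ln r/\ln(m/\lambda)$. By~\eqref{eq:concave}, $(m/\lambda)e^{-\zeta\tau}>1$. Lemma~\ref{lem:JH} therefore bounds each term with $n\le n_0$ by $O(n_0^2\,re^{-\zeta\tau n_0})J^*$. The terms with $n>n_0$ sum to $O(e^{-\zeta\tau n_0})$. This is $O(re^{-\zeta\tau n_0})J^*$, because $J^*\ge\varepsilon$. Hence
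\[
\Gamma(r)=O\big((\ln r)^3\,r^{1-\zeta\tau/\ln(m/\lambda)}\big).
\]
As $z\uparrow m/\lambda$, we have $\zeta\uparrow\eta$, and the exponent decreases to $\gamma$.
\end{proof}

\section{Conclusion}

For two classes whose holding costs have separated growth, BatchLookAhead is optimal in the preemptive M/M/1 queue and in the non-preemptive, non-idling M/G/1 queue. It serves class~1 exactly when some batch of class~1 jobs outweighs the oldest class~2 job. The extra information it uses matters: even with a constant class~2 cost, LookAhead can lose a factor $(\mu_2/\mu_1)^{\gamma+o(1)}$, and this exponent is exact.

Several questions remain open. For other pairs of costs, including affine costs whose weighted slopes $\mu_iw_i$ are close, we have a monotone recursion but have not proved a batch formula. It would be useful to know how far Assumption~\ref{as:growth} can be weakened. Our arguments also do not cover three or more classes, preemption with general job sizes, or deliberate idling under non-preemptive service.

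\end{document}
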